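# Stochastic Minimum Principle for Partially Observed Jump Diffusions with Non-Differentiable Drift and Running Cost: A Sharp Trade-off between Information and Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the minimum principle for jump diffusions driven by relaxed controls adapted to a given subfiltration. The drift and the running cost may contain bounded, control-dependent terms that are only $\alpha$-Hölder in some state coordinates, $0<\alpha<1$. The other data are continuously differentiable, with the usual growth. The irregular coordinates must be driven by a Brownian motion whose coefficient is bounded and uniformly positive. The controller's information on the increments of this motion over a time $\eta$ must be $O(\eta^\rho)$ on average, in total variation. The principle then holds if $\alpha+2\rho>1$. This remains true for $\alpha=0$, that is, for possibly discontinuous terms, provided they are Hölder continuous in the uniformly local $L_1$ norm. For every pair with $0\le\alpha<1$, $\rho\ge0$ and $\alpha+2\rho\le1$ we give an optimal control that admits no adjoint process.

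## 1. Introduction

Pontryagin's principle tests an optimal control against a Hamiltonian built from an adjoint process. That process solves an equation containing the state derivatives of the data, so differentiability enters the statement as well as the proof. Stochastic versions go back to Kushner [15] and Bismut [5]. For ordinary controls with a non-convex domain, Peng [20] found the correction required by a controlled diffusion coefficient, and Ma, Meng and Tang [17] found the one required by controlled jumps.

Controls adapted to a subfiltration $\mathcal G_t$ were studied by Baghery and Øksendal [2]. Ahmed and Charalambous [1, Theorems 5.1 and 6.1] obtained the minimum principle for $\mathcal G_t$-adapted relaxed controls acting on the drift, the diffusion and the jumps. They assume that all data are continuously differentiable in the state.

Several authors have weakened the differentiability assumption. Lipschitz coefficients are treated in [19, 3]. For scalar systems with additive noise, full information and differentiable costs, Menoukeu-Pamen and Tangpi [18] allow an uncontrolled bounded measurable term in the drift. In the same setting, Bogso et al. [6] add a controlled term of bounded variation, and Kameh et al. [14] treat piecewise Lipschitz drifts with jumps of finite activity. Derivatives can also be avoided by changing the formulation. Girsanov's theorem does this for an uncontrolled invertible diffusion coefficient [8, 11]. For a sensor with additive white noise one can pass to the Zakai equation, whose adjoint is a random field [4, 22].

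Noise is known to compensate for an irregular drift [23], but a controller who follows the noise can cancel this effect: $f(W(t)-u_t)$ does not move at all when $u=W$. The same obstruction arises for equations with random drift, where it is excluded in [10, 21] by assumptions on Malliavin derivatives. Such assumptions are hard to verify for an unknown optimal control. The information structure, on the other hand, is part of the data.

In this article we determine how much regularity the minimum principle needs at a given rate of information. The rate is measured by an exponent $\rho\in[0,1]$. Every filtration admits $\rho=0$, noisy observation of a bounded signal admits $\rho=1/2$, and delayed or periodically sampled observation admits $\rho=1$. We add bounded, controlled terms of regularity $\alpha\in[0,1)$ to the drift and running cost of [1], in coordinates where the noise is non-degenerate. Under assumptions (A1)–(A4) below and the condition
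$$\alpha+2\rho>1,$$
the state and adjoint equations are uniquely solvable and the minimum principle holds (Theorem 6.1). The diffusion and jump coefficients may depend on the state and the control, the jumps may have infinite activity, and the noise may degenerate in the other coordinates. With no irregular coordinates we recover the two theorems of [1]. When $\alpha+2\rho\le1$ the principle can fail (Theorem 8.1).

The threshold can be understood as follows. An oscillation of the data at frequency $N$ has a gradient of size $N^{1-\alpha}$. The noise averages it out in time $N^{-2}$, except during the fraction $N^{-2\rho}$ of the time in which the controller can follow it.

The diffusion coefficient, the jump coefficient and the terminal cost remain differentiable throughout. At $\alpha=0$ we require some regularity in $L_1$, so the arbitrary measurable drifts of [18, 6] are not covered. We do not prove that optimal controls exist.

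The proof uses several known ideas. The local Gaussian approximation comes from Fournier and Printems [12] and Debussche and Romito [9]. Defining the gradient of an irregular drift through its time integral comes from Catellier and Gubinelli [7]. Splitting that integral into conditional means and martingales, and linearizing between two solutions, follow Lê [16] and Galeati and Gerencsér [13].

Section 2 states the problem. Section 3 constructs the space in which we solve the linearized equations, and Section 4 proves the averaging estimates. Section 5 treats the state and variational equations, and Section 6 derives the necessary conditions. Section 7 deals with ordinary controls, and Section 8 contains the counterexample.

## 2. Formulation of the Relaxed Control Problem

Let $I=[0,T]$, let $(\Omega,\mathcal F,\mathcal F_t,P)$ satisfy the usual conditions, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The space carries an $m$-dimensional $\mathcal F_t$-Brownian motion $W$ and a compensated $\mathcal F_t$-Poisson measure $q$. The intensity $\pi$ of $q$ is a $\sigma$-finite measure on a standard Borel space $Z$. We write $|\cdot|_\pi$ for the norm of $L_2(Z,\pi)$ and $\|\cdot\|_2$ for that of $L_2(\Omega)$.

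Let $\mathcal G_t\subset\mathcal F_t$ be a complete filtration and $U$ a compact metric space. The class $\mathcal U_{ad}$ consists of the $\mathcal G_t$-predictable processes with values in the set $\mathcal M_1(U)$ of probability measures on $U$. As in [1], $F(t,x,\mu)=\int_UF(t,x,\xi)\mu(d\xi)$ for every coefficient $F$ and signed measure $\mu$. The system and the cost are
$$dx=b(t,x(t),u_t)dt+\sigma(t,x(t),u_t)dW+\int_ZC(t,x(t-),v,u_t)\,q(dv\,dt),\qquad x(0)=x_0,\tag{2.1}$$
$$J(u)=E\Big[\int_0^T\ell(t,x(t),u_t)dt+\Phi(x(T))\Big],$$
where $x_0\in L_2(\mathcal F_0;\mathbb R^n)$.

Fix $0\le k\le\min(m,n)$. Write $x=(x',x'')$ and $W=(B,\bar W)$, where $x'$ and $B$ are the first $k$ coordinates. Split the columns of $\sigma=(\sigma^B,\bar\sigma)$ accordingly. We suppose that
$$b=b^0(t,x,\xi)+\tilde b(t,x',\xi),\qquad \ell=\ell^0(t,x,\xi)+\tilde\ell(t,x',\xi).$$
All data are Borel. The following assumptions involve a constant $K$, a function $K_0\in L_1(I)$ and an exponent $\alpha\in[0,1)$.

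**(A1)** The maps $b^0,\sigma,\ell^0,\Phi$ are continuously differentiable in $x$, and so is $C$ as a map into $L_2(Z,\pi)$. Moreover,
$$|b^0_x|+|\sigma_x|+|C_x|_\pi\le K,\qquad|\ell^0_x|\le K_0(t)(1+|x|),\qquad|\Phi_x|\le K(1+|x|),$$
and $|b^0|^2+|\sigma|^2+|C|_\pi^2+|\ell^0|\le K_0(t)$ at $x=0$.

**(A2)** Every component $f$ of $(\tilde b,\tilde\ell)$ satisfies $|f|\le K$ and $|f(t,z+h,\xi)-f(t,z,\xi)|\le K|h|^\alpha$. If $\alpha=0$, then in addition, for some $\gamma\in(0,1]$,
$$\|f(t,\cdot+h,\xi)-f(t,\cdot,\xi)\|_*\le K|h|^\gamma,\qquad\text{where}\quad\|g\|_*=\sup_w\int_{|z-w|\le1}|g(z)|dz .$$

**(A3)** We have $|\sigma^B|\le K$, and the upper $k\times k$ block $S$ of $\sigma^B$ satisfies $(Sz,z)\ge|z|^2/K$ for $z\in\mathbb R^k$.

The case $\alpha=0$ includes bounded functions whose variation on unit balls is uniformly bounded, such as indicators of half-spaces with a controlled threshold.

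**Definition 2.1.** For $s<t$, let $\mathcal K_{s,t}$ be generated by $\mathcal F_s$, $\mathcal G_t$ and the increments of $\bar W$ and $q$ on $(s,t]$. Let $d_{s,t}\in[0,1]$ be the total variation distance between Wiener measure and the conditional law of $(B(r)-B(s))_{s\le r\le t}$ given $\mathcal K_{s,t}$. The *leakage* on $[s,t]$ is $\lambda(s,t)=E_sd_{s,t}$.

This is a conditional form of the classical $\beta$-mixing coefficient. Our last assumption involves an exponent $\rho\in[0,1]$.

**(A4)** For each $\eta\in(0,1]$ there is a measurable process $\lambda_\eta$ such that $\lambda(r,r+\eta)\le\lambda_\eta(r)$ a.s. for each $r$, and
$$E_s\int_s^{T-\eta}\lambda_\eta(r)dr\le K\eta^\rho,\qquad0\le s\le T-\eta .$$

If $k=0$, we take $\tilde b=0$ and $\tilde\ell=0$. Assumptions (A2)–(A4), and every condition on $\alpha$ and $\rho$, are then void.

**Example 2.2.** (a) Every filtration satisfies (A4) with $\rho=0$.

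(b) Suppose the controller sees $\bar W$ and $q$ at once, and everything else with a fixed positive delay. Then $\lambda(r,r+\eta)=0$ for small $\eta$, so we may take $\rho=1$.

(c) Let $\mathbb S\subset I$ be a closed set of sampling times containing $0$. Put $\tau(t)=\max(\mathbb S\cap[0,t])$ and suppose $\mathcal G_t\subset\mathcal F_{\tau(t)}$. Then $\lambda(r,r+\eta)=0$ unless $(r,r+\eta]$ meets $\mathbb S$. If $\mathbb S$ can be covered by $O(\eta^{-d})$ intervals of length $\eta$, we may take $\rho=1-d$.

(d) Let $\mathcal G_t$ be generated by $Y(t)=\int_0^th\,dr+W^0(t)$. Here $h$ is any bounded progressive signal and $(W,W^0)$ is a standard $\mathcal F_t$-Brownian motion. Let $P'$ be the Girsanov measure that removes the drift of $Y$ on $[s,t]$, and let $L=dP/dP'$. Under $P'$ the increments of $B$ are Brownian and independent of $\mathcal K_{s,t}$. Bayes' formula gives $\lambda(s,t)\le E'_s|L-1|\le c\sqrt{t-s}$, so we may take $\rho=1/2$.

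## 3. Construction of a Banach Space of Adapted Processes

Our linearized equations contain a drift that need not have finite variation. We therefore work in a larger space than the space of semimartingales used in [1].

Let $\Delta=[s,t]\subset I$. Extend each process on $\Delta$ by zero to the left of $s$, and set
$$\|y\|_\Delta=\big\|\sup_\Delta|y|\big\|_2+\sup_{h>0}\Big(\frac1hE\int_\Delta|y(r)-y(r-h)|^2dr\Big)^{1/2}.$$
The adapted càdlàg processes of finite norm form a Banach space $\mathcal Y(\Delta)$. For $\Delta=I$ we write $\mathcal Y$ and $\|y\|$. For a fixed finite partition of $I$ into intervals $\Delta_i$, the norm $\|y\|$ is equivalent to $\sum_i\|y\|_{\Delta_i}$. Indeed, $[r-h,r]$ contains a partition point only for $r$ in a set of measure $O(h)$.

Let $\operatorname{Var}y$ denote the total variation, including the initial jump $|y(s)|$. Then $\int_\Delta|y(r)-y(r-h)|dr\le h\operatorname{Var}y$. For a martingale in any filtration, $E|y(r)-y(r-h)|^2=E|y(r)|^2-E|y(r-h)|^2$. With Doob's inequality these facts give
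$$\|y\|_\Delta\le2\|\operatorname{Var}y\|_2,\qquad\text{and}\qquad\|y\|_\Delta\le3\|y(t)\|_2\ \text{ for martingales.}\tag{3.1}$$

**Lemma 3.1.** Let $a$ be a bounded progressive scalar process and let $\eta>0$. Let $\bar a(r)$ be a progressive version of $E_ra(r+\eta)$ on $[0,T-\eta]$, and zero elsewhere. Suppose that for every $\tau\in I$,
$$E_\tau\int_\tau^T|a|^2dr\le A^2,\qquad E_\tau\int_\tau^T|\bar a|dr\le D .$$
Then for every $\Delta=[s,t]$ and $y\in\mathcal Y(\Delta)$,
$$\Big\|\int_s^\cdot ay\,dr\Big\|_\Delta\le(7A\sqrt\eta+4D)\|y\|_\Delta .$$

**Proof.** We begin with the argument behind the inequalities of Garsia and Fefferman. Let $g\ge0$ be a bounded process with $E_\tau\int_\tau^Tg\,dr\le L$ for all $\tau\in I$. Approximation from the right extends this to stopping times. Let $Y\ge0$ be adapted and càdlàg. Applying the bound at $\inf\{r:Y(r)>l\}$ and integrating over $l>0$ gives
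$$E\int_0^TgY\,dr\le L\,E\sup Y.\tag{3.2}$$

Now put $X(r)=[a(r)-\bar a(r-\eta)]y(r-\eta)$, so that
$$a(r)y(r)=a(r)[y(r)-y(r-\eta)]+\bar a(r-\eta)y(r-\eta)+X(r).$$
Let $\zeta\ge0$ with $\|\zeta\|_2=1$, and let $\zeta_r=E_r\zeta$. Then $\|\sup_r\zeta_r\|_2\le2$. By (3.2),
$$E\Big[\zeta\int_\Delta|a(r)|\,|y(r)-y(r-\eta)|dr\Big]\le\Big(E\int_\Delta|a|^2\zeta_r^2dr\Big)^{1/2}\sqrt\eta\,\|y\|_\Delta\le2A\sqrt\eta\,\|y\|_\Delta,$$
$$E\Big[\zeta\int_\Delta|\bar a||y|dr\Big]=E\int_\Delta|\bar a||y|\zeta_r\,dr\le2D\|y\|_\Delta .$$
By duality and (3.1), the first two terms contribute at most $(4A\sqrt\eta+4D)\|y\|_\Delta$.

For the third term, $E_{r-\eta}X(r)=0$ when $r\ge s+\eta$, and $X(r)=0$ before. Also, by (3.2),
$$E\int_\Delta|X|^2dr\le E\int_\Delta|a(r)|^2|y(r-\eta)|^2dr\le A^2\|y\|_\Delta^2.$$
For $0\le\theta<\eta$, let $M^\theta(r)$ be the sum of $X(s+\theta+i\eta)$ over the integers $i\ge0$ with $s+\theta+i\eta\le r$. Each $M^\theta$ is a martingale in its own filtration, and $\int_s^rX=\int_0^\eta M^\theta(r)d\theta$. Minkowski's inequality and (3.1) give
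$$\Big\|\int_s^\cdot X\,dr\Big\|_\Delta\le3\int_0^\eta\|M^\theta(t)\|_2\,d\theta\le3\sqrt\eta\Big(E\int_\Delta|X|^2dr\Big)^{1/2}\le3A\sqrt\eta\,\|y\|_\Delta.\qquad\bullet$$

## 4. Averaging along Controlled Trajectories

In Sections 4–7 we assume (A1)–(A4) and $\alpha+2\rho>1$. Constants $c$ do not depend on the controls, the trajectories, the interval $\Delta$ or the index $j$ below. The present section is needed only when $k\ge1$.

Fix an even real Schwartz function $\kappa$ on $\mathbb R^k$ whose Fourier transform equals $1$ near the origin. Put $\kappa_j(z)=2^{jk}\kappa(2^jz)$ and $\chi_j=\kappa_j-\kappa_{j-1}$. Convolutions act on the variable $z\in\mathbb R^k$. Let $p_\tau$ be the centered Gaussian density with covariance $\tau\,\mathrm{Id}$.

For every integer $M\ge1$, the function $\chi_0$ is the $M$-th power of the Laplacian applied to a Schwartz function. Moving these derivatives onto $p_\tau$ and scaling gives
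$$\|p_\tau*\chi_j\|_{L_1}+2^{-j}\|p_\tau*\nabla\chi_j\|_{L_1}\le c_M(4^j\tau)^{-M}.\tag{4.1}$$

Consider (2.1) with an arbitrary admissible control, and with $\tilde b$ replaced by an arbitrary progressive process $\beta$ whose components are bounded by $K\|\kappa\|_{L_1}$. This equation has Lipschitz coefficients. Let $\mathcal X$ be the set of all solutions obtained in this way. By the standard estimates and (3.1), $\mathcal X$ is bounded in $\mathcal Y$. It contains every solution of (2.1). Throughout this section,
$$z(t)=\big(\theta x^1(t)+(1-\theta)x^2(t)\big)',\qquad x^1,x^2\in\mathcal X,\quad\theta\in[0,1],$$
and $u$ is any admissible control.

**Lemma 4.1.** Let $0\le s<t\le T$ and $\eta=t-s$. There is a random vector $R$ with $E_s|R|^2\le c\eta^2$ such that
$$|E_sg(z(t)-R,u_t)|\le\|p_{\eta/K^2}*g\|_\infty+2\|g\|_\infty\lambda(s,t)$$
for every bounded Borel function $g(z,\mu)$ that is continuous in $z$.

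**Proof.** Let $u^i$ and $\beta^i$ be the data of $x^i$. On $[s,t]$, let $\bar x^i$ solve
$$d\bar x^i=b^0(r,\bar x^i,u^i_r)dr+\bar\sigma(r,\bar x^i,u^i_r)d\bar W+\int_ZC(r,\bar x^i(r-),v,u^i_r)q(dv\,dr),\qquad\bar x^i(s)=x^i(s).$$
Picard iteration shows that $\bar x^i(r)$ is $\mathcal K_{s,r}$-measurable. Since $\sigma^B$ and $\beta^i$ are bounded, Gronwall's inequality gives $E_s|x^i(r)-\bar x^i(r)|^2\le c\eta$. Write
$$x^i(t)=\bar x^i(t)+\int_s^t\sigma^B(r,\bar x^i(r-),u^i_r)dB+R^i .$$
The remainder $R^i$ consists of $\int_s^t\beta^idr$ and the integrals of the differences of $b^0,\sigma,C$ between $x^i$ and $\bar x^i$. Hence $E_s|R^i|^2\le c\eta^2$.

With $R=(\theta R^1+(1-\theta)R^2)'$ we obtain
$$z(t)-R=\zeta+\int_s^tS_r\,dB .$$
Here $\zeta$ is $\mathcal K_{s,t}$-measurable, and $S_r$ is bounded and predictable for $(\mathcal K_{s,r})_r$. The lower bound in (A3) is preserved by averaging. Therefore $\Sigma=\int_s^tS_rS_r^*dr\ge K^{-2}\eta\,\mathrm{Id}$.

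Let $\mathcal N_\Sigma$ be the centered Gaussian law with covariance $\Sigma$. We claim that
$$\Big|E_sg\Big(\zeta+\int_s^tS_r\,dB,u_t\Big)-E_s\int g(\zeta+w,u_t)\mathcal N_\Sigma(dw)\Big|\le2\|g\|_\infty\lambda(s,t).$$
For a step process $S_r$, the stochastic integral is a linear function of the increments of $B$ with $\mathcal K_{s,t}$-measurable coefficients. The claim then follows by conditioning on $\mathcal K_{s,t}$ and using Definition 2.1. In general, approximate $S_r$ in $L_2(dr\otimes P)$ by predictable step processes of the same filtration. The integrals and covariances converge in probability, so the claim passes to the limit.

Finally, $\mathcal N_\Sigma$ is the convolution of $p_{\eta/K^2}$ with a probability measure. This bounds the Gaussian integral by $\|p_{\eta/K^2}*g\|_\infty$. $\bullet$

Discontinuous data also require an occupation estimate of Krylov's type.

**Lemma 4.2.** Let $\rho>1/2$. Let $G(t,z,\mu)$ be Borel, with $0\le G\le1$ and $\|G(t,\cdot,\mu)\|_*\le\varepsilon$ for all $(t,\mu)$. Then
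$$E_s\int_s^TG(t,z(t),u_t)dt\le c\,\varepsilon^{1/(2k+1)},\qquad s\in I.$$

**Proof.** Let $F(t,z,\mu)$ be Borel with $|F|\le1$, and let $j\ge1$. The function $g=F*\chi_j$ is bounded by $c$ and has Lipschitz constant at most $c2^j$ in $z$. Take $\eta=2^{-3j/2}$. Lemma 4.1 and (4.1) give
$$|E_{t-\eta}\,g(t,z(t),u_t)|\le c\big(2^{-j/2}+\lambda(t-\eta,t)\big).$$
We use this for $t\ge s+\eta$ and the trivial bound for $t<s+\eta$. By (A4),
$$\Big|E_s\int_s^T(F*\chi_j)(t,z(t),u_t)dt\Big|\le c2^{-j/2}.\tag{4.2}$$

Fix $\Gamma\in\mathcal F_s$. Disintegrate the image of $1_\Gamma1_{[s,T]}\,dP\,dt$ under $(t,u_t,z(t))$ as $\varpi(dt\,d\mu)\nu_{t,\mu}(dz)$, with probability measures $\nu_{t,\mu}$. Choosing $F=\operatorname{sign}(\nu_{t,\mu}*\chi_j)$ in (4.2) gives
$$\int\|\nu_{t,\mu}*\chi_j\|_{L_1}d\varpi\le c2^{-j/2}P(\Gamma).$$
Thus, for $\varpi$-almost every $(t,\mu)$, the distributional expansion $\nu=\nu*\kappa_i+\sum_{j>i}\nu*\chi_j$ converges in total variation. Since $|G*\kappa_i|\le c2^{ik}\varepsilon$, we get
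$$E\Big[1_\Gamma\int_s^TG(t,z(t),u_t)dt\Big]\le c(2^{ik}\varepsilon+2^{-i/2})P(\Gamma)$$
for every $i\ge0$. For $\varepsilon<1$, optimize over $i$. For $\varepsilon\ge1$ the assertion is trivial. $\bullet$

**Theorem 4.3.** There is $\epsilon_0>0$ with the following property. For every component $f$ of $(\tilde b,\tilde\ell)$, every $j\ge1$, every $\Delta=[s,t]$ and every scalar $y\in\mathcal Y(\Delta)$,
$$\Big\|\int_s^\cdot(f*\nabla\chi_j)(r,z(r),u_r)\,y(r)dr\Big\|_\Delta\le c2^{-\epsilon_0j}\|y\|_\Delta,\tag{4.3}$$
$$E\int_0^T|f-f*\kappa_j|^2(r,z(r),u_r)dr\le c2^{-\epsilon_0j}.\tag{4.4}$$

**Proof.** Put $N=2^j$, $g=f*\nabla\chi_j$ and
$$G(r,z,\mu)=\int N^k(1+N|w|)^{-k-2}|f(r,z-w,\mu)-f(r,z,\mu)|dw .$$
By (A2), $G\le cN^{-\alpha}$. If $\alpha=0$, then also $\|G(r,\cdot,\mu)\|_*\le cN^{-\gamma}$ and $\rho>1/2$, so Lemma 4.2 applies. Write $G_r=G(r,z(r),u_r)$. In both cases,
$$E_\tau\int_\tau^TG_r^2dr\le cN^{-2\bar\alpha},\qquad\tau\in I,\tag{4.5}$$
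where $\bar\alpha=\alpha$ if $\alpha>0$ and $\bar\alpha=\gamma/(4k+2)$ if $\alpha=0$. Since $|f-f*\kappa_j|\le cG$, this proves (4.4).

The derivatives of $\chi_j$ have integral zero. Suppressing $(r,\mu)$, we therefore have
$$N^{-1}|g(z+h)|+N^{-2}|\nabla g(z+h)|\le cG(z),\qquad|h|\le1/N.$$
In particular $\|g\|_\infty\le cN^{1-\alpha}$. Treating $|R|\le1/N$ and $|R|>1/N$ separately gives
$$|g(z)-g(z-R)|\le cN^2G(z)|R|+cN^3|R|^2 .$$

Let $a(r)$ be a component of $g(r,z(r),u_r)$. Take $\eta=N^{-2+\delta}$ with $0<\delta<1/2$. We apply Lemma 4.1, the last inequality, and (4.1) with $M\ge2/\delta$. This yields
$$|E_ra(r+\eta)|\le c\Big[N^\delta\big(E_rG_{r+\eta}^2\big)^{1/2}+N^{2\delta-1}+N^{1-\alpha}\lambda(r,r+\eta)\Big].$$
By (4.5) and (A4), Lemma 3.1 applies with
$$A\sqrt\eta=cN^{\delta/2-\bar\alpha},\qquad D=c\big(N^{\delta-\bar\alpha}+N^{2\delta-1}+N^{1-\alpha-2\rho+\delta\rho}\big).$$
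Because $\alpha+2\rho>1$, all four exponents are negative for small $\delta$. This proves (4.3). $\bullet$

## 5. Existence of Solutions and the Variational Equation

Put $b_j=b^0+\tilde b*\kappa_j$ and $\ell_j=\ell^0+\tilde\ell*\kappa_j$. Given a triple $(x^1,x^2,u)\in\mathcal X\times\mathcal X\times\mathcal U_{ad}$ and a differentiable coefficient $F$, write
$$[F_x](r)=\int_0^1F_x\big(r,\theta x^1(r-)+(1-\theta)x^2(r-),u_r\big)d\theta .$$
For finite $j$, define two operators on $\mathcal Y([s,t])$, a process in $\mathcal Y$ and a functional on $\mathcal Y$:
$$\mathcal B_jy=\int_s^\cdot[\partial_xb_j]y\,dr,\qquad\widehat{\mathcal B}_jy=\int_s^\cdot[\partial_xb_j]^*y\,dr,$$
$$\Lambda_j=\int_0^\cdot[\partial_x\ell_j]dr,\qquad\mathcal L_j(y)=E\int_0^T([\partial_x\ell_j],y)dr .$$
Apply (4.3) entry by entry and integrate in $\theta$, taking $y\equiv1$ for $\Lambda_j$. All four sequences converge in their respective norms. Their limits, indexed by $\infty$, satisfy
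$$\|\mathcal B_\infty-\mathcal B_j\|+\|\widehat{\mathcal B}_\infty-\widehat{\mathcal B}_j\|+\|\Lambda_\infty-\Lambda_j\|+\|\mathcal L_\infty-\mathcal L_j\|\le c2^{-\epsilon_0j}.\tag{5.1}$$
Together with (A1), this also gives $\|\Lambda_j\|+\|\mathcal L_j\|\le c$.

The limits do not depend on $\kappa$, because the proof of (4.3) applies equally to the difference of two such kernels. They are the ordinary integrals when $\tilde b$ and $\tilde\ell$ have bounded continuous gradients.

On $\mathcal Y(\Delta)$, the operators $\mathcal B_i$ and $\widehat{\mathcal B}_i$ have norm at most $c2^i|\Delta|$. Hence, on that space,
$$\sup_{j\le\infty}\big(\|\mathcal B_j\|+\|\widehat{\mathcal B}_j\|\big)\le c\inf_{i\ge0}\big(2^i|\Delta|+2^{-\epsilon_0i}\big)\longrightarrow0\quad\text{as }|\Delta|\to0.\tag{5.2}$$
For $j\le\infty$ we have, on $I$,
$$\begin{aligned}\mathcal B_j(x^1-x^2)&=\int_0^\cdot\big(b_j(r,x^1,u_r)-b_j(r,x^2,u_r)\big)dr,\\ \mathcal L_j(x^1-x^2)&=E\int_0^T\big(\ell_j(r,x^1,u_r)-\ell_j(r,x^2,u_r)\big)dr,\end{aligned}\tag{5.3}$$
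where $b_\infty=b$ and $\ell_\infty=\ell$. For finite $j$ this is the mean value formula, and (4.4) gives the limit. Finally, set
$$\mathcal T_jy=\mathcal B_jy+\int_s^\cdot[\sigma_x]y(r-)\,dW+\int_s^\cdot\!\!\int_Z[C_x]y(r-)\,q(dv\,dr).$$

**Lemma 5.1.** The operators $1-\mathcal T_j$ are invertible on $\mathcal Y$. Their inverses are bounded uniformly in $j\le\infty$ and in the triple. For every $u\in\mathcal U_{ad}$, equation (2.1) has a unique adapted càdlàg solution $x^u$, and $x^u\in\mathcal X$.

**Proof.** By (3.1), the stochastic integrals in $\mathcal T_j$ have operator norm at most $c|\Delta|^{1/2}$ on $\mathcal Y(\Delta)$. By (5.2), there is a fixed partition of $I$ on each interval of which $\|\mathcal T_j\|\le1/2$. Solving $y=e+\mathcal T_jy$ successively on these intervals proves the first assertion.

By (5.3), the difference of two solutions of (2.1) satisfies $y=\mathcal T_\infty y$. It therefore vanishes.

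For existence, let $x_j\in\mathcal X$, $j\ge1$, solve (2.1) with the Lipschitz drift $b_j$. For the triple $(x_i,x_j,u)$,
$$(1-\mathcal T_i)(x_i-x_j)=\int_0^\cdot(b_i-b_j)(r,x_j,u_r)dr .$$
By (4.4), $(x_j)$ is Cauchy in $\mathcal Y$. Call its limit $x$. The integrals involving $b^0,\sigma,C$ converge. So does the remaining drift integral, whose components are Lipschitz in time with constant $K\|\kappa\|_{L_1}$. Hence $x\in\mathcal X$, and (4.4) applies to $x$ as well. Now write
$$b_j(x_j)-b(x)=(b_j-b_i)(x_j)+\big(b_i(x_j)-b_i(x)\big)+(b_i-b)(x).$$
Letting $j\to\infty$ and then $i\to\infty$ shows that $b_j(x_j)\to b(x)$ in $L_2(dt\otimes P)$. Thus $x$ solves (2.1). $\bullet$

For $u,u^o\in\mathcal U_{ad}$ and $x^o=x^{u^o}$, define $e=e(u,u^o)\in\mathcal Y$ by $e(0)=0$ and
$$de=b(t,x^o,u_t-u^o_t)dt+\sigma(t,x^o,u_t-u^o_t)dW+\int_ZC(t,x^o(t-),v,u_t-u^o_t)q(dv\,dt).$$
With $\mathcal T_\infty$ built from $(x^u,x^o,u)$, formula (5.3) gives
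$$x^u-x^o=(1-\mathcal T_\infty)^{-1}e(u,u^o).\tag{5.4}$$

**Lemma 5.2.** Let $u^\varepsilon=u^o+\varepsilon(u-u^o)$, with state $x^\varepsilon$. Let $\mathcal T_\infty$ and $\mathcal L_\infty$ be built from $(x^o,x^o,u^o)$, and let $y$ solve the variational equation $y=\mathcal T_\infty y+e(u,u^o)$. Then $(x^\varepsilon-x^o)/\varepsilon\to y$ in $\mathcal Y$ as $\varepsilon\downarrow0$, and
$$\lim_{\varepsilon\downarrow0}\frac{J(u^\varepsilon)-J(u^o)}\varepsilon=\mathcal L_\infty(y)+E\big(\Phi_x(x^o(T)),y(T)\big)+E\int_0^T\ell(t,x^o,u_t-u^o_t)dt.\tag{5.5}$$

**Proof.** Let $\mathcal T_j^\varepsilon$ and $\mathcal L_j^\varepsilon$ be built from $(x^\varepsilon,x^o,u^\varepsilon)$. By (5.4),
$$y^\varepsilon:=(x^\varepsilon-x^o)/\varepsilon=(1-\mathcal T_\infty^\varepsilon)^{-1}e(u,u^o).$$
Hence $\|x^\varepsilon-x^o\|\le c\varepsilon$. For finite $j$, continuity of the derivatives and uniform integrability give $\mathcal T_j^\varepsilon y\to\mathcal T_jy$ and $\mathcal L_j^\varepsilon(y)\to\mathcal L_j(y)$. The uniform bound (5.1) extends this to $j=\infty$. Consequently,
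$$y^\varepsilon-y=(1-\mathcal T_\infty^\varepsilon)^{-1}(\mathcal T_\infty^\varepsilon-\mathcal T_\infty)y\longrightarrow0 .$$
By (5.3), the difference quotient of $J$ equals
$$\mathcal L_\infty^\varepsilon(y^\varepsilon)+E\big(\zeta^\varepsilon,y^\varepsilon(T)\big)+E\int_0^T\ell(t,x^o,u_t-u^o_t)dt,$$
where $\zeta^\varepsilon=\int_0^1\Phi_x(\theta x^\varepsilon(T)+(1-\theta)x^o(T))d\theta$. By (A1), $\zeta^\varepsilon\to\Phi_x(x^o(T))$ in $L_2$. This proves (5.5). $\bullet$

## 6. Necessary Conditions of Optimality

Fix $u^o\in\mathcal U_{ad}$ with state $x^o$. In this section all operators are built from $(x^o,x^o,u^o)$.

Every square integrable $\mathbb R^n$-valued martingale $M$ with $M(0)=0$ has a unique decomposition
$$M=\int_0^\cdot Q\,dW+\int_0^\cdot\!\!\int_Z\varphi\,q(dv\,dt)+M^\perp,$$
where $M^\perp$ is strongly orthogonal to all square integrable stochastic integrals against $W$ and $q$. Define $V_M$ by
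$$(V_M(t),w)=\operatorname{tr}\big(Q^*(t)\,\sigma_x(t,x^o,u^o_t)w\big)+\int_Z\big(\varphi(t,v),C_x(t,x^o,v,u^o_t)w\big)\pi(dv),\qquad w\in\mathbb R^n.$$
The adjoint equation is
$$\psi(t)=\Phi_x(x^o(T))+\int_t^T(b_x^*\psi+\ell_x)\,dr+\int_t^TV_M\,dr-M(T)+M(t).\tag{6.1}$$
Its first integral means the increment of $\widehat{\mathcal B}_\infty\psi+\Lambda_\infty$ over $[t,T]$. In other words, it is the limit of the ordinary integrals formed with $b_j$ and $\ell_j$ along $(x^o,u^o)$. The Hamiltonian contains the original data:
$$\begin{aligned}H(t,\mu)={}&(b(t,x^o(t),\mu),\psi(t))+\operatorname{tr}\big(Q^*(t)\sigma(t,x^o(t),\mu)\big)\\&+\int_Z\big(C(t,x^o(t),v,\mu),\varphi(t,v)\big)\pi(dv)+\ell(t,x^o(t),\mu).\end{aligned}$$

We can now state the main result.

**Theorem 6.1.** Assume (A1)–(A4) and $\alpha+2\rho>1$. For every $u^o\in\mathcal U_{ad}$, equation (6.1) has a unique solution with $\psi\in\mathcal Y$ and $M$ a square integrable martingale starting from zero. For every $u\in\mathcal U_{ad}$,
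$$\lim_{\varepsilon\downarrow0}\frac{J(u^o+\varepsilon(u-u^o))-J(u^o)}\varepsilon=E\int_0^T\big(H(t,u_t)-H(t,u^o_t)\big)dt.\tag{6.2}$$
In particular, if $u^o$ is optimal, then
$$E\int_0^TH(t,u_t)dt\ge E\int_0^TH(t,u^o_t)dt\qquad\text{for all }u\in\mathcal U_{ad}.\tag{6.3}$$

**Proof.** For $j\le\infty$, $\zeta\in L_2(\mathcal F_T)$ and $\Lambda\in\mathcal Y$, consider
$$\psi(r)=\zeta+F(T)-F(r)-M(T)+M(r),\qquad F=\widehat{\mathcal B}_j\psi+\Lambda+\int_0^\cdot V_M\,dr.\tag{6.4}$$

We first solve this on $\Delta=[s,t]$, with a terminal value $\zeta\in L_2(\mathcal F_t)$ and with $F$ and $M$ normalized to vanish at $s$. Given $(\psi,M)$, form $F$ and the martingale $Y(r)=E_r[\zeta+F(t)]$. Solutions are exactly the fixed points of the affine map
$$(\psi,M)\mapsto(Y-F,\ Y-Y(s)).$$
Use the norm $\|\psi\|_\Delta+\|M(t)\|_2$. We have $E\int_\Delta|V_M|^2dr\le c\|M(t)\|_2^2$. By (3.1), the linear part of the map therefore has norm at most $c(\|\widehat{\mathcal B}_j\|+|\Delta|^{1/2})$. By (5.2), this is at most $1/2$ on short intervals, uniformly in $j$.

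Working backward through a fixed partition gives a unique solution of (6.4), with
$$\|\psi\|+\|M(T)\|_2\le c(\|\zeta\|_2+\|\Lambda\|).\tag{6.5}$$

Let $(\psi_j,M_j)$ be the solution for $\zeta=\Phi_x(x^o(T))$ and $\Lambda=\Lambda_j$. Then $(\psi,M)=(\psi_\infty,M_\infty)$ is the unique solution of (6.1). The difference $(\psi_j-\psi,M_j-M)$ solves (6.4) with $\zeta=0$ and
$$\Lambda=(\widehat{\mathcal B}_j-\widehat{\mathcal B}_\infty)\psi+\Lambda_j-\Lambda_\infty .$$
By (5.1) and (6.5), $\psi_j\to\psi$ in $\mathcal Y$ and $M_j(T)\to M(T)$ in $L_2$. The integrands $Q_j$ and $\varphi_j$ thus converge to $Q$ and $\varphi$ in $L_2$. Likewise, by (5.1) and Lemma 5.1, $y_j=(1-\mathcal T_j)^{-1}e(u,u^o)$ converges in $\mathcal Y$ to the process $y$ of Lemma 5.2.

For finite $j$, each of $y_j$ and $\psi_j$ is the sum of a square integrable martingale and an absolutely continuous process with square integrable variation. Apply Itô's formula to $(\psi_j,y_j)$ and take expectations. The terms containing $\partial_xb_j$ cancel. The term $(V_{M_j},y_j)$ cancels the covariation terms containing $\sigma_x$ and $C_x$. What remains is
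$$\begin{aligned}E\big(\Phi_x(x^o(T)),y_j(T)\big)+\mathcal L_j(y_j)=E\int_0^T\Big[&(\psi_j,b(t,x^o,u_t-u^o_t))+\operatorname{tr}\big(Q_j^*\sigma(t,x^o,u_t-u^o_t)\big)\\&+\int_Z\big(\varphi_j,C(t,x^o,v,u_t-u^o_t)\big)\pi(dv)\Big]dt.\end{aligned}$$
Letting $j\to\infty$ and substituting in (5.5) gives (6.2). If $u^o$ is optimal, the left side of (6.2) is non-negative, which proves (6.3). $\bullet$

**Corollary 6.2.** Under the assumptions of Theorem 6.1, let $u^o$ be optimal. For every $\mu\in\mathcal M_1(U)$,
$$E[H(t,\mu)\,|\,\mathcal G_t]\ge E[H(t,u^o_t)\,|\,\mathcal G_t]\qquad\text{a.s., for a.e. }t.\tag{6.6}$$

**Proof.** The process $\Theta(t)=H(t,\mu)-H(t,u^o_t)$ is integrable for $dt\otimes P$. Let $\bar\Theta$ be its conditional expectation given the predictable $\sigma$-algebra of $(\mathcal G_t)$. For a.e. $t$ we have $\bar\Theta(t)=E[\Theta(t)|\mathcal G_{t-}]=E[\Theta(t)|\mathcal G_t]$. The control equal to $\mu$ on $\{\bar\Theta<0\}$ and to $u^o$ elsewhere is admissible. For this control, (6.3) reads $E\int_0^T\min(\bar\Theta,0)dt\ge0$. Hence $\bar\Theta\ge0$ almost everywhere. $\bullet$

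**Remark 6.3.** For $k=0$ only (A1) is assumed, and we obtain Theorems 5.1 and 6.1 of [1]. We have made two points explicit. One is the linear growth of the cost gradients, which makes the adjoint square integrable. The other is the martingale $M^\perp$, which vanishes when $\mathcal F_t$ is generated by $x_0$, $W$ and $q$.

For $k\ge1$, assume (A1)–(A3). By Example 2.2, the principle holds in each of the following cases:

- noisy observation, for every $\alpha>0$;
- delayed observation, for every $\alpha\ge0$;
- sampling on a set of upper box dimension less than $(1+\alpha)/2$.

**Remark 6.4.** Suppose that $\tilde b,\tilde\ell,\sigma,C$ do not depend on $\xi$, and that $b^0(t,x,\xi)-b^0(t,x,\xi_0)$ is bounded for some $\xi_0\in U$. In Section 4 this difference can be absorbed into $\beta$, and all controls can be replaced by the constant $\xi_0$. The estimates of that section then hold with $\mathcal G_t$ omitted from $\mathcal K_{s,t}$, that is, with $\lambda=0$. In this case Theorem 6.1 holds under (A1)–(A3) alone, for every filtration and every $\alpha\in[0,1)$. It covers discontinuous drifts in several dimensions with state-dependent diffusion and jumps. For comparison, several dimensions and state-dependent diffusion are left open in [14, Remarks 2.5 and 3.3].

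## 7. The Case of Regular Controls

Let $\mathcal U^r$ be the class of $\mathcal G_t$-predictable $U$-valued controls, identified with Dirac measures. When the noise coefficients are controlled, minimization over $\mathcal U^r$ produces additional terms even for smooth data [20, 17]. Otherwise the principle is unchanged, and $U$ need not be convex.

**Theorem 7.1.** In addition to the assumptions of Theorem 6.1, suppose that $\sigma$ and $C$ do not depend on $\xi$. If $u^o$ minimizes $J$ over $\mathcal U^r$, then (6.3) holds for all $u\in\mathcal U^r$, and (6.6) holds for every $\mu=\delta_\xi$, $\xi\in U$.

**Proof.** Fix $u\in\mathcal U^r$ and $\varepsilon\in(0,1)$. Let $u^\varepsilon=(1-\varepsilon)\delta_{u^o}+\varepsilon\delta_u$, with state $x^\varepsilon$. Let $A_i$ be the set of times $t$ for which the fractional part of $it$ is less than $\varepsilon$. Let $u^i\in\mathcal U^r$ equal $u$ on $A_i$ and $u^o$ elsewhere, and let $x^i$ be its state.

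The functions $w_i=1_{A_i}-\varepsilon$ tend to zero weak star in $L_\infty(I)$. Hence
$$e_i:=e(u^i,u^\varepsilon)=\int_0^\cdot w_i\big(b(t,x^\varepsilon,u_t)-b(t,x^\varepsilon,u^o_t)\big)dt$$
tends to zero uniformly on $I$, almost surely. The variations of the $e_i$ are bounded by a single $\zeta\in L_2$, and
$$\frac1h\int_I|e_i(t)-e_i(t-h)|^2dt\le2\zeta\sup_I|e_i| .$$
Thus $\|e_i\|\to0$, and (5.4) gives $x^i\to x^\varepsilon$ in $\mathcal Y$. By (5.3), with the triple $(x^i,x^\varepsilon,u^i)$,
$$\begin{aligned}J(u^i)-J(u^\varepsilon)={}&\mathcal L_\infty(x^i-x^\varepsilon)+E[\Phi(x^i(T))-\Phi(x^\varepsilon(T))]\\&+E\int_0^Tw_i\big(\ell(t,x^\varepsilon,u_t)-\ell(t,x^\varepsilon,u^o_t)\big)dt\longrightarrow0 .\end{aligned}$$
Therefore $J(u^\varepsilon)\ge J(u^o)$, and (6.2) gives (6.3) for $u$. When $\mu=\delta_\xi$, the proof of Corollary 6.2 uses only regular controls. $\bullet$

## 8. Sharpness of the Threshold

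We now show that the condition $\alpha+2\rho>1$ cannot be weakened, even to include equality.

**Theorem 8.1.** Let $0\le\alpha<1$ and $0\le\rho\le(1-\alpha)/2$. There is a problem satisfying (A1)–(A4) with the following properties.

1. It has $n=2$, $m=k=1$, a drift linear in the state, constant $\sigma$ and no jumps.
2. A regular control $u^o$ minimizes $J$ over $\mathcal U_{ad}$.
3. Inequality (6.3) fails for every choice of integrable processes $(\psi,Q)$, whether or not they solve an adjoint equation.

**Proof.** *The problem.* Let $T=2$. Let $\vartheta$ be a fair random sign independent of $B$, and let $\mathcal F_t$ be the augmented filtration of $\vartheta$ and $B$. Put
$$p=\frac1{1-\alpha},\qquad\nu=\frac{1-\alpha}{1+\alpha},\qquad a(t)=\min(1,2-t)^p,\qquad t_i=2-i^{-\nu}\quad(i\ge1).$$
Take the sampling set $\mathbb S=\{0,2\}\cup\{t_i:i\ge1\}$, with $\tau(t)$ as in Example 2.2(c). Let $\mathcal G_t$ be the completion of $\sigma(B(r):r\le\tau(t))$.

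Let $U=[0,\delta]\times[-\infty,\infty]$ and $g(w)=c_1w\log(1/w)$, with $g(0)=0$. The constants $c_1>0$ and $\delta\in(0,1/2)$ are chosen below. The system is
$$dx'=x''\big(1_{\{t<1\}}\xi_1+\tfrac12\dot a(t)\big)dt+dB,\qquad dx''=0,\qquad x_0=(\vartheta/2,\vartheta).$$
The costs are $\Phi=0$ and
$$\ell^0=-1_{\{t<1\}}\,g(\xi_1),\qquad\tilde\ell=-1_{\{1\le t<2\}}\,a(t)^\alpha\exp\Big(-\frac{(x'-\xi_2)^2}{2a(t)^2}\Big),$$
with $\tilde\ell=0$ when $\xi_2=\pm\infty$.

*The assumptions.* Conditions (A1) and (A3) are immediate. An increment of $\tilde\ell$ in $x'$ is at most $a^\alpha\min(1,|h|/a)\le|h|^\alpha$, and the total variation of $\tilde\ell$ in $x'$ is at most $2$. This gives (A2), with $\gamma=1$.

For every $i$, the times $r$ for which $(r,r+\eta]$ meets $\mathbb S$ form a set of measure at most $(i+1)\eta+i^{-\nu}$. Taking $i=\lceil\eta^{-1/(1+\nu)}\rceil$ bounds this by $c\eta^{(1-\alpha)/2}\le c\eta^\rho$. This gives (A4).

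Since $2p\nu=1+\nu$, we also have $t_{i+1}-t_i\le\nu i^{-1-\nu}\le4a(t_{i+1})^2$. Hence
$$s_t^2:=1+\frac{t-\tau(t)}{a(t)^2}\in[1,5],\qquad1\le t<2.$$

*Optimality.* Let $u^o_t=(0,B(\tau(t-)))$, with $\tau(0-)=0$, and let $u\in\mathcal U_{ad}$ be arbitrary. The filtration $\mathcal G_t$ is trivial for $t<1$, so
$$X=\int_0^1\!\!\int_U\xi_1\,u_t(d\xi)dt\in[0,\delta]$$
is deterministic. By concavity of $g$, the control $u$ saves at most $g(X)$ on $[0,1]$ relative to $u^o$.

For $1\le t<2$ we have $x'(t)=B(t)+\vartheta(a(t)/2+X)$. A Gaussian integration gives
$$E[\tilde\ell(t,x'(t),u_t)\,|\,\mathcal G_t]=-a(t)^\alpha\int_UF_t\Big(\frac{B(\tau(t))-\xi_2}{a(t)},\ \frac12+\frac X{a(t)}\Big)u_t(d\xi),$$
where
$$F_t(w,y)=\frac{e^{-(w+y)^2/(2s_t^2)}+e^{-(w-y)^2/(2s_t^2)}}{2s_t}=\frac1{s_t}e^{-(w^2+y^2)/(2s_t^2)}\cosh\frac{wy}{s_t^2}.$$
For $u^o$, the corresponding conditional cost is $-a(t)^\alpha F_t(0,1/2)$ for a.e. $t$.

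We always have $0\le F_t\le1$. For $1/2\le y\le1$, the inequality $\cosh r\le e^{r^2/2}$ and differentiation in $y$ give
$$F_t(w,y)\le F_t(0,y)\le F_t(0,\tfrac12)-c_0(y-\tfrac12),\qquad c_0=\tfrac12\,5^{-3/2}e^{-1/2}.$$
If $X=0$, this already shows that $J(u)\ge J(u^o)$. If $X>0$, note that $a(t)^{\alpha-1}=(2-t)^{-1}$ on $[1,2)$. The additional cost of $u$ on $[1,2]$ is then at least
$$c_0X\int_1^21_{\{a\ge2X\}}a^{\alpha-1}dt-\int_1^21_{\{a<2X\}}a^\alpha dt\ \ge\ \frac{c_0}pX\log\frac1{2X}-2X .$$
Take $c_1=c_0/(2p)$. Choose $\delta$ so small that the right side is at least $g(X)$ for $0<X\le\delta$. Then $J(u)\ge J(u^o)$ for every $u\in\mathcal U_{ad}$.

*Failure of the principle.* Let $(\psi,Q)$ be any integrable processes, and let $\psi'$ be the first coordinate of $\psi$. Modify $u^o$ only by setting $\xi_1=w\in(0,\delta]$ on $[0,1)$. For the resulting control $u$,
$$E\int_0^2\big(H(t,u_t)-H(t,u^o_t)\big)dt=w\,E\int_0^1\vartheta\psi'(t)dt-c_1w\log(1/w).$$
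This is negative for small $w$, so (6.3) fails. $\bullet$

**Remark 8.2.** The irregularity can be moved from the cost to the drift. Remove $\tilde\ell$ from the running cost, add a third state coordinate with drift $\tilde\ell$ and initial value zero, and let $\Phi$ be that coordinate. Neither $J$ nor the last computation changes. The threshold is therefore sharp for irregular drifts and for irregular running costs separately.
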